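\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill $\square$\par\vspace{5pt}}
\newcommand{\property}[2]{\par\vspace{5pt}\noindent\textbf{#1:} #2\par\vspace{5pt}}

\begin{document}

\title{Obvious manipulations and consistency without efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of a non-disposable commodity under single-peaked preferences, with at least four potential agents. We show that a rule satisfies the \emph{equal division guarantee}, \emph{bilateral consistency}, and \emph{non-obvious manipulability} if and only if it is a \emph{band rule}: all agents choose from a common interval, which slides along a fixed monotone path until their choices are feasible. No form of efficiency is assumed. It follows that \emph{unanimity}, or even a weak condition on the range of the rule, can replace \emph{efficiency} in characterizing the uniform rule. Both results fail with three potential agents.

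\bigskip

\noindent \emph{JEL classification:} D51, D63, D70.

\bigskip

\noindent \emph{Keywords:} obvious manipulations, bilateral consistency, uniform rule, band rules, unanimity.
\end{abstract}

\section{Introduction}

Suppose that a group of agents must share the whole of a divisible commodity. Each of them has an ideal amount, the \emph{peak}, and becomes worse off as consumption moves away from it in either direction. A \emph{rule} selects a division for every such problem. The best-known one is the \emph{uniform rule}, which lets agents choose freely subject to a common ceiling when the commodity is scarce, and subject to a common floor when it is abundant. It is the only efficient and strategy-proof rule that treats equals equally \citep{sprumont1991,ching1994}.

\cite{troyan2020} propose an incentive requirement weaker than strategy-proofness, \emph{non-obvious manipulability}, which excludes only those misreports whose advantage can be seen by comparing worst cases or best cases. Many efficient rules meet it \citep{ab2023}. \cite{ab2024} prove that only the uniform rule remains once two further properties are imposed. One is the \emph{equal division guarantee}, by which an agent who asks for an equal share gets it. The other is \emph{consistency}, by which the departure of some agents with their allotments does not affect the allotments of the others. Their proof uses infinitely many potential agents.

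There is a stronger benchmark. As we observe in Lemma \ref{lem:bound}, the equal division guarantee and non-obvious manipulability together say precisely that nobody prefers equal division to their allotment. Building on \cite{thomson1994}, \cite{dagan1996} characterizes the uniform rule by this lower bound, efficiency, and \emph{bilateral} consistency (consistency when two agents remain), and he allows the set of potential agents to be finite. All these results rely on efficiency.

In this note we drop efficiency and find all the rules that satisfy the remaining properties. With at least four potential agents, the equal division guarantee, bilateral consistency, and non-obvious manipulability characterize the family of \emph{band rules} (Theorem \ref{theo:band}). A band rule imposes a common floor and a common ceiling simultaneously, and moves them along a fixed monotone path until the agents' choices add up to the endowment. The family is indexed by the nonexpansive functions $r:\mathbb{R}_+\to\mathbb{R}_+$ with $r(0)=0$, which measure how much inequality is tolerated. In particular, the three properties alone imply full consistency, envy-freeness, and group strategy-proofness (Corollary \ref{cor}).

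The classification shows how little of efficiency is needed to obtain the uniform rule. Still with at least four potential agents, it suffices that the rule can give one agent arbitrarily little while giving another arbitrarily much (Theorem \ref{theo:uniform}). Thus it suffices to require \emph{unanimity}, i.e., that peaks be granted when they add up to the endowment. Both theorems hold on every single-peaked domain in which each amount is a possible peak, and both are false with three potential agents (Proposition \ref{prop:three}).

Other characterizations of the uniform rule that do not assume efficiency use monotonicity requirements \citep{sonmez1994,kesten2006}, or strategy-proofness and continuity \citep{ching2010}. \cite{ab2025} combine unanimity with non-obvious manipulability for a fixed population whose preferences need not be single-peaked. The closest antecedent of our family is in \cite{sakai2008}. For a fixed population, they characterize the envy-free and peak-only rules, and show that these form a lattice running from equal division to the uniform rule. Band rules belong to their class, but we derive envy-freeness and peak-onliness instead of assuming them. The device of moving a parameter until feasibility is reached is familiar from \cite{young1987} and \cite{moulin1999}. We are not aware of an earlier description of all the consistent rules that meet the equal division lower bound.

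\section{Preliminaries}

Let $A\subseteq\mathbb{N}$ be a finite or infinite set of \textbf{potential agents}, and let $\mathcal{N}$ be the family of its nonempty finite subsets. A complete and transitive relation $R_i$ on $\mathbb{R}_+$, with strict part $P_i$, is \textbf{single-peaked} if there is $p(R_i)\in\mathbb{R}_+$ such that $x\,P_i\,y$ whenever $y<x\leq p(R_i)$ or $p(R_i)\leq x<y$. We usually write $p_i$ for $p(R_i)$.

Throughout, $\mathcal{D}$ is a set of single-peaked preferences such that \emph{each number in $\mathbb{R}_+$ is the peak of some member of $\mathcal{D}$}. For example, $\mathcal{D}$ may consist of all single-peaked preferences, of the continuous ones, or of those that rank amounts by their distance to the peak.

An \textbf{economy} with agents $N\in\mathcal{N}$ is a pair $(R,\Omega)\in\mathcal{E}^N=\mathcal{D}^N\times\mathbb{R}_+$. A \textbf{rule} $\varphi$ assigns to each $N\in\mathcal{N}$ and each $(R,\Omega)\in\mathcal{E}^N$ a vector $\varphi(R,\Omega)\in\mathbb{R}_+^N$ whose coordinates add up to $\Omega$.\footnote{We admit $\Omega=0$ so that reduced economies are always defined. This is harmless, since only one allocation is then feasible. With this convention, the model of \cite{ab2024} is the case in which $A=\mathbb{N}$ and $\mathcal{D}$ contains all single-peaked preferences.} Let $z(R,\Omega)=\sum_{j\in N}p_j-\Omega$.

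Our main result involves three properties. The first is the fairness condition of \cite{ab2023}.

\property{Equal division guarantee}{If $(R,\Omega)\in\mathcal{E}^N$, $i\in N$, and $p_i=\frac{\Omega}{|N|}$, then $\varphi_i(R,\Omega)=\frac{\Omega}{|N|}$.}

The second relates an economy to its two-agent reductions. For $S\subseteq N$, the restrictions of $R$ and $x$ to $S$ are written $R_S$ and $x_S$.

\property{Bilateral consistency}{If $(R,\Omega)\in\mathcal{E}^N$, $x=\varphi(R,\Omega)$, and $S\subseteq N$ has two members, then $\varphi(R_S,\sum_{j\in S}x_j)=x_S$.}

\noindent When the same is required for every nonempty $S\subseteq N$, the property is called \textbf{consistency}.

The third concerns incentives. Fix $N\in\mathcal{N}$, $i\in N$, and $\Omega\in\mathbb{R}_+$. The \textbf{option set} of $R_i\in\mathcal{D}$ is
\[
O^\varphi(R_i,\Omega)=\left\{\varphi_i(R_i,R_{-i},\Omega)\ :\ R_{-i}\in\mathcal{D}^{N\setminus\{i\}}\right\}.
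\]
As in \cite{ab2024}, a report $R_i'\in\mathcal{D}$ is an \textbf{obvious manipulation} at $(R_i,\Omega)$ if
\begin{enumerate}[(i)]
\item $\varphi_i(R_i',R_{-i},\Omega)\,P_i\,\varphi_i(R_i,R_{-i},\Omega)$ for some $R_{-i}\in\mathcal{D}^{N\setminus\{i\}}$, and
\item every element of $O^\varphi(R_i',\Omega)$ is strictly preferred under $R_i$ to some element of $O^\varphi(R_i,\Omega)$.
\end{enumerate}

\property{Non-obvious manipulability}{No agent in any $N\in\mathcal{N}$ has an obvious manipulation at any $(R_i,\Omega)$.}

The following classical property serves as a bridge in the proofs.

\property{Equal division lower bound}{If $(R,\Omega)\in\mathcal{E}^N$ and $i\in N$, then $\varphi_i(R,\Omega)\,R_i\,\frac{\Omega}{|N|}$.}

Next we state efficiency and two successive weakenings of it.

\property{Efficiency}{Nobody receives more than their peak when $z(R,\Omega)\geq0$, and nobody receives less than their peak when $z(R,\Omega)\leq0$.}

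\property{Unanimity}{Everybody receives their peak when $z(R,\Omega)=0$.}

\property{Wide range}{For each $\varepsilon>0$ there is an economy in which one agent receives less than $\varepsilon$ and another receives more than $1/\varepsilon$.}

\noindent To see that \emph{unanimity} implies \emph{wide range}, take two agents with peaks $0$ and $2/\varepsilon$, and let $\Omega=2/\varepsilon$. Note that \emph{wide range} says nothing about how allotments relate to preferences.

We now turn to the rules. The \textbf{uniform rule} $u$ gives each agent $i$ the amount $\min\{p_i,\lambda\}$ if $z(R,\Omega)\geq0$, and $\max\{p_i,\lambda\}$ otherwise, with $\lambda\geq0$ set so that the amounts add up to $\Omega$.

For a closed interval $B\subseteq\mathbb{R}_+$, let $\pi_B(p)$ be the point of $B$ nearest to $p$. This is the unique best element of $B$ for any single-peaked preference with peak $p$. Say that $B'$ \textbf{lies above} $B$ if each endpoint of $B'$ is at least as large as the corresponding endpoint of $B$. In that case, $\pi_{B'}(p)\geq\pi_B(p)$ for every $p$.

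A \textbf{radius} is a function $r:\mathbb{R}_+\to\mathbb{R}_+$ such that
\[
r(0)=0\qquad\text{and}\qquad |r(m)-r(m')|\leq|m-m'|\ \text{ for all }m,m'\in\mathbb{R}_+.
\]
The functions $a_r(m)=m-r(m)$ and $b_r(m)=m+r(m)$ are then nonnegative, continuous, and nondecreasing. Let $a_r^\star=\sup_m a_r(m)$. The \textbf{bands} of $r$ are the intervals
\[
B_r(m)=[a_r(m),b_r(m)],\quad m\geq0,
\]
together with, when $a_r^\star<\infty$, the half-lines $[c,\infty)$ with $c\geq a_r^\star$. By construction,
\begin{equation}\label{eq:chain}
\text{of any two bands of $r$, one lies above the other.}
\end{equation}

\property{Band rule with radius $\boldsymbol{r}$, $\boldsymbol{u^r}$}{For each $(R,\Omega)\in\mathcal{E}^N$ and each $i\in N$,
\[
u^r_i(R,\Omega)=\pi_B(p_i),
\]
where $B$ is a band of $r$ such that $\sum_{j\in N}\pi_B(p_j)=\Omega$.}

This rule is well defined. The function $F(m)=\sum_j\pi_{B_r(m)}(p_j)$ is continuous, vanishes at $0$, and equals $\sum_j\max\{p_j,a_r(m)\}$ for $m\geq\max_jp_j$. If $a_r^\star=\infty$, it takes every nonnegative value. Otherwise, it takes every nonnegative value below $\sum_j\max\{p_j,a_r^\star\}$, and the half-lines produce all the remaining totals. So a suitable band exists. By \eqref{eq:chain}, two suitable bands yield vectors that are ordered coordinatewise and have the same sum, and hence coincide.

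The radius $r\equiv0$ gives equal division. The radius $r(m)=m$ has the bands $[0,\lambda]$ and $[\lambda,\infty)$ for $\lambda\geq 0$, and gives the uniform rule. Under $r(m)=\min\{m,\delta/2\}$, no two allotments differ by more than $\delta$. Under $r(m)=\theta m$ with $0\leq\theta<1$, no allotment exceeds $\frac{1+\theta}{1-\theta}$ times another.

\section{Characterization}

Our main result is the following.

\begin{theorem}\label{theo:band}
Let $|A|\geq4$. A rule satisfies the equal division guarantee, bilateral consistency, and non-obvious manipulability if and only if it is a band rule. Its radius is unique.
\end{theorem}

We need two lemmas. The first isolates an equivalence whose two directions are implicit in the arguments of \cite{ab2023,ab2024}.

\begin{lemma}\label{lem:bound}
A rule satisfies the equal division guarantee and non-obvious manipulability if and only if it satisfies the equal division lower bound.
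\end{lemma}

\begin{proof}
Fix $N$ and $\Omega$, and let $e=\Omega/|N|$. Under the \emph{equal division guarantee}, a report with peak $e$ has option set $\{e\}$. If $e\,P_i\,\varphi_i(R,\Omega)$ for some $R$, that report is an obvious manipulation at $(R_i,\Omega)$. This proves one direction.

Conversely, the \emph{lower bound} implies the \emph{guarantee}, because the peak is the only best amount. Hence, whatever $i$ reports, $i$ receives $e$ when all the other peaks equal $e$. So $e$ belongs to every option set of $i$. By the \emph{lower bound}, $e$ is not strictly preferred under $R_i$ to any element of $O^\varphi(R_i,\Omega)$. Therefore no report satisfies (ii).
\end{proof}

The second lemma shows that all agents choose from a common interval. It replaces the appeal to \emph{efficiency}.

\begin{lemma}\label{lem:interval}
Let $|A|\geq3$, and let $\varphi$ satisfy the equal division lower bound and bilateral consistency. If $x=\varphi(R,\Omega)$, then
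\begin{equation}\label{eq:outside}
x_i<x_j\quad\text{implies}\quad p_i\leq x_i\ \text{ and }\ x_j\leq p_j.
\end{equation}
Consequently, $x_i=\pi_{[a,b]}(p_i)$ for each agent $i$, where $a=\min_jx_j$ and $b=\max_jx_j$.
\end{lemma}

\begin{proof}
Take agents $i$ and $j$ with $x_i\neq x_j$, and let $y_t=x_i+2^{-t}(x_j-x_i)$ for $t=0,1,\ldots$ Thus $x_i+y_t=2y_{t+1}$. We claim that for each $t$ there is a two-agent economy $E_t$ in which agent $i$ has preference $R_i$ and receives $x_i$, while the other agent receives $y_t$.

\emph{Bilateral consistency} provides $E_0$. Given $E_t$, add a third agent with peak $y_{t+1}$ and raise the endowment from $2y_{t+1}$ to $3y_{t+1}$. The newcomer receives $y_{t+1}$ by the \emph{equal division guarantee}. The other two then share $2y_{t+1}$, so $i$ receives $x_i$ by \emph{bilateral consistency}. The reduced economy formed by $i$ and the newcomer serves as $E_{t+1}$, and the claim follows.

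The \emph{lower bound} in $E_t$ gives $x_i\,R_i\,y_{t+1}$ for every $t$. If $p_i$ and $x_j$ were both larger than $x_i$, or both smaller, then $y_{t+1}$ would lie strictly between $x_i$ and $p_i$ for large $t$. This would give $y_{t+1}\,P_i\,x_i$, a contradiction. Since this holds for every ordered pair of agents with different allotments, we obtain \eqref{eq:outside}.

The last assertion is trivial if $a=b$. If $a<b$, then \eqref{eq:outside} gives $p_i\leq a$ when $x_i=a$, $p_i\geq b$ when $x_i=b$, and $p_i=x_i$ when $a<x_i<b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:band}]
Consider first a band rule $u^r$, and let $B$ be a band it uses at $(R,\Omega)$. All allotments belong to $B$, and so does their average. Since each agent gets their best element of $B$, the \emph{equal division lower bound} holds. By Lemma \ref{lem:bound}, so do the \emph{equal division guarantee} and \emph{non-obvious manipulability}. The same band $B$ is suitable for every reduced economy, so $u^r$ is \emph{consistent}. Moreover,
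\begin{equation}\label{eq:identify}
u^r(R_i,R_j,2m)=(m-r(m),\,m+r(m))\quad\text{when }p_i=0\text{ and }p_j=2m,
\end{equation}
so different radii give different rules.

For the converse, let $\varphi$ satisfy the three properties. By Lemma \ref{lem:bound}, Lemma \ref{lem:interval} applies to $\varphi$. Given $m\geq0$, call a two-agent economy $E=(R_i,R_j,2m)$ an \textbf{$\boldsymbol{m}$-pair} if $p_i\leq m\leq p_j$. We refer to $i$ as its low agent and to $j$ as its high agent, and we set $s(E)=\min\{m-p_i,\,p_j-m\}\leq m$. By \eqref{eq:outside},
\[
\varphi(E)=(m-d(E),\,m+d(E))\quad\text{for some }d(E)\in[0,s(E)].
\]
An $m$-pair is \textbf{centered} if its peaks are $m-s(E)$ and $m+s(E)$, and \textbf{extreme} if they are $0$ and $2m$. We argue in four steps.

\medskip

\noindent\textbf{\boldmath Step 1: Let $E$ and $E'$ be $m$-pairs with no agent in common, where $E'$ is centered and $t=s(E')\leq s(E)$. When the four agents share $4m$, those of $E$ receive $m\mp d(E)$ and those of $E'$ receive $m\mp\min\{t,d(E)\}$.}
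Here the minus sign corresponds to the low agent. Let $m-\alpha$ and $m+\beta$ be the smallest and the largest of the four allotments, so that $\alpha,\beta\geq0$. By Lemma \ref{lem:interval}, each agent receives the point of $[m-\alpha,m+\beta]$ nearest to their peak. The agents of $E$ have the smallest and the largest peak, so they receive $m-\alpha$ and $m+\beta$. The agents of $E'$ receive $m-\min\{t,\alpha\}$ and $m+\min\{t,\beta\}$. Feasibility gives
\[
\alpha+\min\{t,\alpha\}=\beta+\min\{t,\beta\}.
\]
As $y\mapsto y+\min\{t,y\}$ is strictly increasing, $\alpha=\beta$. The agents of $E$ therefore share $2m$, and \emph{bilateral consistency} gives $\alpha=d(E)$. This proves the step. Applying \emph{bilateral consistency} to the agents of $E'$, we also get
\begin{equation}\label{eq:truncate}
d(E')=\min\{t,d(E)\}.
\end{equation}

\medskip

\noindent\textbf{\boldmath Step 2: For each $m\geq0$ there is $r(m)\in[0,m]$ such that $d(E)=\min\{s(E),r(m)\}$ for every $m$-pair $E$.}
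We first show that $d$ is constant on extreme $m$-pairs. Let $E$ be one. Since $|A|\geq4$, any agent outside $E$, with any preference whose peak is $0$ or $2m$, belongs to an extreme $m$-pair $E'$ disjoint from $E$. In the four-agent economy of Step 1, both low agents receive $m-d(E)$ and both high agents receive $m+d(E)$. By \emph{bilateral consistency}, $d$ is unchanged when one member of $E$ is replaced by an outside agent having any preference with the same peak.

Such replacements lead from $E$ to any other extreme $m$-pair $E''$. Indeed, because $|A|\geq 4$, the members of $E$ who also appear in $E''$ can be replaced, one at a time, by agents who do not. Two more replacements then produce $E''$. Let $r(m)\in[0,m]$ be the common value of $d$ on extreme $m$-pairs.

If $E'$ is centered, \eqref{eq:truncate} applied with an extreme $m$-pair disjoint from $E'$ gives $d(E')=\min\{s(E'),r(m)\}$. Finally, let $E$ be any $m$-pair, and take a centered $m$-pair $E'$ disjoint from $E$ with $s(E')=s(E)$. Since $d(E)\leq s(E)$, \eqref{eq:truncate} gives $d(E)=d(E')=\min\{s(E),r(m)\}$.

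\medskip

\noindent\textbf{\boldmath Step 3: The function $r$ is a radius.}
By Step 2, $r(0)=0$. It is enough to show that, for all distinct $m,m'\geq0$,
\begin{equation}\label{eq:lipschitz}
r(m')\geq r(m)-|m-m'|.
\end{equation}
Let $h=|m-m'|$. We may assume $h<r(m)$, since otherwise \eqref{eq:lipschitz} is trivial. Then $t=|r(m)-2h|<r(m)\leq m$. Apply Step 1 to an extreme $m$-pair and a disjoint $m$-pair with peaks $m-t$ and $m+t$. In some order, the four allotments are
\[
m-r(m),\qquad m+r(m)-2h,\qquad m-r(m)+2h,\qquad m+r(m).
\]
If $m'=m-h$, select the agents who receive the first two amounts. If $m'=m+h$, select those who receive the last two. In both cases, the selected agents receive
\[
m'-(r(m)-h)\qquad\text{and}\qquad m'+(r(m)-h).
\]
By \eqref{eq:outside}, their reduced economy $E$ is an $m'$-pair, and the agent with the smaller amount is its low agent. By \emph{bilateral consistency}, $d(E)=r(m)-h$. Step 2 gives $d(E)\leq r(m')$, which is \eqref{eq:lipschitz}.

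\medskip

\noindent\textbf{\boldmath Step 4: $\varphi=u^r$.}
Since $u^r$ satisfies the three properties, Step 2 applies to it as well. By \eqref{eq:identify}, the function that Step 2 associates with $u^r$ is $r$ itself. So $\varphi$ and $u^r$ agree on all $m$-pairs. In any other two-agent economy, both peaks lie strictly on the same side of equal division, and \eqref{eq:outside} forces both rules to divide equally. Hence the two rules agree on all two-agent economies.

Now take any economy $(R,\Omega)$, and let $x=\varphi(R,\Omega)$ and $y=u^r(R,\Omega)$. If $x\neq y$, there are agents $i$ and $j$ with $x_i<y_i$ and $x_j>y_j$. By \emph{bilateral consistency} and the previous paragraph, $(x_i,x_j)=u^r(R_i,R_j,x_i+x_j)$. Thus there are bands $B$ and $B'$ of $r$ such that
\[
\pi_B(p_i)=x_i<y_i=\pi_{B'}(p_i)\qquad\text{and}\qquad\pi_B(p_j)=x_j>y_j=\pi_{B'}(p_j).
\]
This contradicts \eqref{eq:chain}. Therefore $x=y$.
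\end{proof}

\begin{remark}
Enlarging an economy and then reducing it is a standard technique, used in this model by \cite{thomson1994}, \cite{dagan1996}, and \cite{ab2024}. The last paragraph of Step 4 is an instance of the Elevator Lemma \citep[see][]{thomson2011}. What allows us to work without efficiency or continuity is the choice of the added agents: their peaks are at equal division in Lemma \ref{lem:interval}, and symmetric about it in Step 1.
\end{remark}

We can now say exactly what separates the uniform rule from the other rules in Theorem \ref{theo:band}.

\begin{theorem}\label{theo:uniform}
Let $|A|\geq4$. A rule satisfies wide range, the equal division guarantee, bilateral consistency, and non-obvious manipulability if and only if it is the uniform rule. The same is true with unanimity in place of wide range.
\end{theorem}

\begin{proof}
The uniform rule is a \emph{unanimous} band rule, so it has all these properties. Conversely, by Theorem \ref{theo:band}, a rule with the properties is a band rule $u^r$ satisfying \emph{wide range}. Fix $m\geq0$, and take any $\varepsilon>0$ with $1/\varepsilon>2m$. Some band $B$ of $r$ contains a number below $\varepsilon$ and a number above $1/\varepsilon$. Since $b_r(m)\leq2m<1/\varepsilon$, \eqref{eq:chain} implies that $B$ lies above $B_r(m)$. Hence $m-r(m)<\varepsilon$. Letting $\varepsilon\to0$ gives $r(m)=m$. So $u^r=u$.
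\end{proof}

Theorem \ref{theo:band} also shows that its three properties entail much stronger ones. A rule is \textbf{peak-only} if it depends on preferences only through their peaks. It is \textbf{envy-free} if no agent strictly prefers the allotment of another. It is \textbf{group strategy-proof} if no coalition can misreport so that all its members are at least as well off and one of them is better off.

\begin{corollary}\label{cor}
Let $|A|\geq4$.
\begin{enumerate}[(a)]
\item A rule that satisfies the equal division guarantee, bilateral consistency, and non-obvious manipulability is consistent, peak-only, envy-free, and group strategy-proof.
\item Given radii $r$ and $r'$, every agent in every economy finds $u^{r'}$ at least as good as $u^r$ if and only if $r\leq r'$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The rule is a band rule, so only \emph{group strategy-proofness} needs an argument. Let $x$ be the allocation under truth-telling, with band $B$. Let $x'$ be the allocation after a coalition $S$ misreports, with band $B'$. Suppose that $x_i'\,R_i\,x_i$ for each $i\in S$, and that $B'$ lies above $B$. Then $x_j'\geq x_j$ for each $j\notin S$. If $x_i'<x_i$ for some $i\in S$, then $\min B\leq\min B'\leq x_i'<x_i$. So $x_i'\in B$ and $x_i\,P_i\,x_i'$, a contradiction. Thus $x'\geq x$, and feasibility gives $x'=x$. If $B$ lies above $B'$, the argument is symmetric.

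(b) Necessity follows from \eqref{eq:identify}. Suppose $r\leq r'$, and let $B$ and $B'$ be bands used by $u^r$ and $u^{r'}$ in some economy. If $B\subseteq B'$, everyone is at least as well off under $u^{r'}$. If one of these intervals lies above the other, the two allocations coincide by feasibility. In the only remaining case, both endpoints of $B'$ lie strictly between those of $B$. Then $B'=B_{r'}(m)\supseteq B_r(m)$ for some $m$, so $B$ and $B_r(m)$ violate \eqref{eq:chain}. Hence this case cannot occur.
\end{proof}

\begin{remark}
\cite{troyan2020} also exclude misreports that improve the best case, and without efficiency this clause may have force. Since band rules are strategy-proof, adding it does not alter either theorem. In the other direction, the proof that $\varphi$ is a band rule uses non-obvious manipulability only in two-agent economies, and the equal division guarantee only in economies with two or three agents.
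\end{remark}

Under \emph{efficiency}, three potential agents are enough to single out the uniform rule. In the notation of Lemma \ref{lem:interval}, if $z(R,\Omega)\geq0$ then $a\leq x_i\leq p_i$, and so $x_i=\min\{p_i,b\}$ for each $i$. Likewise, $x_i=\max\{p_i,a\}$ for each $i$ if $z(R,\Omega)<0$. This recovers the characterizations of \cite{dagan1996} and \cite{ab2024}. Our two theorems, in contrast, require the fourth agent.

\begin{proposition}\label{prop:three}
Let $|A|=3$. There is a rule that satisfies unanimity, the equal division guarantee, consistency, and non-obvious manipulability, and is not a band rule.
\end{proposition}

\begin{proof}
Call two real numbers equivalent if their difference is a dyadic rational, and use the axiom of choice to fix a representative of each class. If $\overline m$ represents the class of $m$, let $k(m)$ be the least integer $k\geq0$ such that $2^k(m-\overline m)$ is an integer. Define $\rho(m)=3\cdot2^{-k(m)}>0$. If $\ell>k(m)$ is an integer and $q$ is odd, then $2^\ell(m+q2^{-\ell}-\overline m)$ is odd, and so $k(m+q2^{-\ell})=\ell$. It follows that
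\begin{equation}\label{eq:rho}
\rho\left(m\pm\tfrac{\rho(m)}{2}\right)=\tfrac{\rho(m)}{2}\qquad\text{and}\qquad\rho(m\pm2^{-\ell})=3\cdot2^{-\ell}\ \text{ for each }\ell>k(m).
\end{equation}

Define a rule $\psi$ as follows. A single agent receives the endowment. Whenever $z(R,\Omega)=0$, everyone receives their peak; note that all reductions of such an economy also have $z=0$. In a two-agent economy with endowment $2m$, peaks $p_i\leq p_j$, and $p_i+p_j\neq2m$, let
\[
\psi(R_i,R_j,2m)=\begin{cases}(m-\rho(m),\,m+\rho(m))&\text{if }p_i\leq m-\rho(m)\text{ and }m+\rho(m)\leq p_j,\\ (m,m)&\text{otherwise.}\end{cases}
\]
Two facts about two-agent economies hold whether or not $p_i+p_j=2m$:
\begin{enumerate}
\item[(F1)] If both peaks are at most $m$, or both are at least $m$, the allocation is $(m,m)$.
\item[(F2)] If $p_i\leq m-\rho(m)$ and $m+\rho(m)\leq p_j$, with at least one equality, the allocation is $(m-\rho(m),m+\rho(m))$.
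\end{enumerate}
Now take a three-agent economy with endowment $3e$ and $z(R,3e)\neq0$, and label the agents so that $p_1\leq p_2\leq p_3$. In each of four cases we define $\psi$ and check the two-agent reductions.

\begin{itemize}
\item[\textbf{1.}] \textbf{\boldmath $e\leq p_1$ or $p_3\leq e$.} Assign $(e,e,e)$. All reductions agree by (F1).

\item[\textbf{2.}] \textbf{\boldmath $p_1<p_2=e<p_3$.} Give $e$ to agent 2, and $\psi(R_1,R_3,2e)$ to agents 1 and 3. Since $p_1+p_3\neq2e$, the allocation is $(e,e,e)$ or $(e-\rho(e),e,e+\rho(e))$. In the former case, the reductions to $\{1,2\}$ and $\{2,3\}$ agree by (F1). In the latter, they agree by (F2) and the first identity in \eqref{eq:rho}, taking $m=e-\rho(e)/2$ and $m=e+\rho(e)/2$, respectively.

\item[\textbf{3.}] \textbf{\boldmath $p_2<e<p_3$.} Let $\eta=2^{-\ell}$, where $\ell$ is the least integer greater than $k(e)$ for which
\[
p_2\leq e-2\eta,\qquad e+4\eta\leq p_3,\qquad 2e+2\eta\notin\{p_1+p_3,\,p_2+p_3\}.
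\]
All large $\ell$ meet these conditions. Assign $(e-2\eta,e-2\eta,e+4\eta)$. The reduction to $\{1,2\}$ agrees by (F1). In the other two reductions, $m=e+\eta$ and $\rho(m)=3\eta$ by \eqref{eq:rho}, so $\psi$ selects $(e-2\eta,e+4\eta)$, as required.

\item[\textbf{4.}] \textbf{\boldmath $p_1<e<p_2$.} Choose $\eta$ in the same way, now subject to $p_1\leq e-4\eta$, $e+2\eta\leq p_2$, and $2e-2\eta\notin\{p_1+p_2,\,p_1+p_3\}$. Assign $(e-4\eta,e+2\eta,e+2\eta)$. The reductions agree by (F1) and because $\rho(e-\eta)=3\eta$.
\end{itemize}

Thus $\psi$ is \emph{consistent} and \emph{unanimous}. Every allotment lies between the agent's peak and equal division. So allotments are nonnegative and the \emph{equal division lower bound} holds, and Lemma \ref{lem:bound} gives the other two properties.

By \eqref{eq:identify}, the only \emph{unanimous} band rule is $u$. Take $0<\delta<\min\{1,\rho(1)\}$, two agents with peaks $1-\delta$ and $1+2\delta$, and $\Omega=2$. Then $\psi$ selects $(1,1)$, whereas $u$ selects $(1-\delta,1+\delta)$. Hence $\psi$ is not a band rule.
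\end{proof}

We close by checking that, for $|A|\geq 4$, no property can be omitted from either theorem. The last three rules below are \emph{unanimous} and differ from $u$, so none of them is a band rule.

\begin{itemize}
\item Equal division, like every band rule other than $u$, satisfies all the properties in Theorem \ref{theo:uniform} except \emph{wide range} and \emph{unanimity}.

\item Let $\varphi$ agree with $u$ when $z(R,\Omega)<0$. Otherwise, let $\varphi_i(R,\Omega)=\max\{0,p_i-\mu\}$, where $\mu\geq0$ ensures feasibility. This rule is \emph{efficient} and \emph{consistent}. If $|N|\geq2$, each option set contains $\Omega/|N|$, which results when everyone reports the same peak. It also contains $0$, which results when a second agent reports a peak larger by $\Omega$ and the rest report peak $0$. Every truthful outcome lies in $[0,\max\{p_i,\Omega/|N|\}]$, and so is at least as good as the worse of $0$ and $\Omega/|N|$. Hence $\varphi$ is \emph{non-obviously manipulable}. It violates the \emph{equal division guarantee}, since it selects $(0,2)$ when the peaks are $1$ and $3$ and $\Omega=2$. As $\varphi$ ignores the agents' names, anonymity cannot substitute for the guarantee.

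\item The egalitarian status quo rule \citep{ab2025} grants the peaks when $z(R,\Omega)=0$ and divides equally otherwise. It satisfies \emph{unanimity} and the \emph{equal division lower bound}. By Lemma \ref{lem:bound} and Theorem \ref{theo:uniform}, it fails only \emph{bilateral consistency}.

\item The following rule is taken from \cite{ab2024}. When $z(R,\Omega)>0$, agents are served in increasing order of their peaks, with ties broken by a fixed order, and each takes the smaller of their peak and what is left. Otherwise, $u$ is applied. This rule satisfies \emph{efficiency}, the \emph{equal division guarantee}, and \emph{consistency}. When two agents both have peak $\Omega>0$, one of them receives nothing. By Lemma \ref{lem:bound}, it fails \emph{non-obvious manipulability}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Arribillaga and Bonifacio(2023)]{ab2023}
\textsc{Arribillaga, R. P. and A. G. Bonifacio} (2023): ``Not obviously manipulable allotment rules,'' arXiv:2309.06546.

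\bibitem[Arribillaga and Bonifacio(2024)]{ab2024}
\textsc{Arribillaga, R. P. and A. G. Bonifacio} (2024): ``Obvious manipulations, consistency, and the uniform rule,'' arXiv:2412.12495.

\bibitem[Arribillaga and Bonifacio(2025)]{ab2025}
\textsc{Arribillaga, R. P. and A. G. Bonifacio} (2025): ``Non-obvious manipulability in division problems with general preferences,'' arXiv:2512.15024.

\bibitem[Ching(1994)]{ching1994}
\textsc{Ching, S.} (1994): ``An alternative characterization of the uniform rule,'' \emph{Social Choice and Welfare}, 11, 131--136.

\bibitem[Ching(2010)]{ching2010}
\textsc{Ching, S.} (2010): ``An axiomatization of the uniform rule without the Pareto principle,'' preliminary manuscript, University of Hong Kong.

\bibitem[Dagan(1996)]{dagan1996}
\textsc{Dagan, N.} (1996): ``A note on Thomson's characterizations of the uniform rule,'' \emph{Journal of Economic Theory}, 69, 255--261.

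\bibitem[Kesten(2006)]{kesten2006}
\textsc{Kesten, O.} (2006): ``More on the uniform rule: Characterizations without Pareto optimality,'' \emph{Mathematical Social Sciences}, 51, 192--200.

\bibitem[Moulin(1999)]{moulin1999}
\textsc{Moulin, H.} (1999): ``Rationing a commodity along fixed paths,'' \emph{Journal of Economic Theory}, 84, 41--72.

\bibitem[Sakai and Wakayama(2008)]{sakai2008}
\textsc{Sakai, T. and T. Wakayama} (2008): ``Uniform, equal division, and other envy-free rules between the two,'' GCOE Discussion Paper 16, Osaka University.

\bibitem[S\"onmez(1994)]{sonmez1994}
\textsc{S\"onmez, T.} (1994): ``Consistency, monotonicity, and the uniform rule,'' \emph{Economics Letters}, 46, 229--235.

\bibitem[Sprumont(1991)]{sprumont1991}
\textsc{Sprumont, Y.} (1991): ``The division problem with single-peaked preferences: A characterization of the uniform allocation rule,'' \emph{Econometrica}, 59, 509--519.

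\bibitem[Thomson(1994)]{thomson1994}
\textsc{Thomson, W.} (1994): ``Consistent solutions to the problem of fair division when preferences are single-peaked,'' \emph{Journal of Economic Theory}, 63, 219--245.

\bibitem[Thomson(2011)]{thomson2011}
\textsc{Thomson, W.} (2011): ``Consistency and its converse: An introduction,'' \emph{Review of Economic Design}, 15, 257--291.

\bibitem[Troyan and Morrill(2020)]{troyan2020}
\textsc{Troyan, P. and T. Morrill} (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

\bibitem[Young(1987)]{young1987}
\textsc{Young, H. P.} (1987): ``On dividing an amount according to individual claims or liabilities,'' \emph{Mathematics of Operations Research}, 12, 398--414.

\end{thebibliography}

\end{document}
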